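# SVM+ and Weighted SVM: Exact Solution Sets and a Sharp Threshold for Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged features and instance weights are two ways of giving a support vector machine extra knowledge about its training points. Lapin, Hein and Schiele showed that a weighted SVM reproduces every SVM+ solution, and gave a condition for the converse. We correct that condition and replace it by a geometric one: the weighted SVM reaches a hyperplane when a ray meets a certain polytope, and SVM+ reaches it when an explicit initial segment of the ray does. The criterion extends to decision rules and to a large class of SVM+ variants. We construct a convex SVM− that reaches all the missing solutions. Finally, we determine the best limiting test error of both algorithms on $n$ Gaussian examples in dimension $d$. The two errors are equal if and only if $\lim n/d\ge 2$.

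## 1 Introduction: privileged features, weights, and reachable classifiers

A learner with few examples may profit from information that is available only during training. In the framework of Vapnik and Vashist (2009), a teacher attaches privileged features to each example, and the SVM+ algorithm uses them to model the slack variables. A simpler option is to attach a weight to each example and train a weighted SVM (WSVM).

Lapin, Hein and Schiele (2014) compared the two mechanisms. They proved that every SVM+ solution is a WSVM solution. Their main theorem says that a WSVM solution is an SVM+ solution exactly when some equivalent weight vector makes the weighted average loss at least the plain average loss.

That theorem concerns a single parameter vector $(w,b)$. Predictions do not change when $(w,b)$ is rescaled, so it does not say which decision rules SVM+ misses, or whether missing them costs accuracy. We settle the first question for every sample and kernel, and the second in the standard Gaussian model.

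### 1.1 Our contributions

- We describe the SVM+ solutions without reference to weights (Theorem 1). A large class of other regularizers and slack penalties, convex or not, adds no non-constant solution. We also show that the earlier criterion, as printed, rejects some SVM+ solutions.

- We characterize the reachable decision rules (Theorem 2). If the convex hulls of the classes meet, SVM+ reaches exactly those WSVM classifiers whose mean margin is positive. On a balanced orthonormal sample, it reaches only one normal direction.

- We give a convex SVM− which, together with SVM+, reaches every WSVM solution (Theorem 3). Lapin et al. left open whether a non-degenerate modification reaching the missing solutions exists.

- For Gaussian data with $d/n\to\tau$, we find the limit of the best test error over all weights, and over all privileged features (Theorem 4). Both equal the Bayes error for $\tau\le 1/2$. For every $\tau>1/2$, SVM+ is strictly worse, even without label noise.

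### 1.2 Related work

The closest work is that of Lapin et al. (2014), and we know of no later sharpening of their theorem. We reuse their device of taking the hinge losses as a scalar privileged feature, which goes back to the oracle slacks of Vapnik and Vashist (2009). The description of SVMs by convex hulls is due to Crisp and Burges (1999) and Bennett and Bredensteiner (2000).

Other studies of privileged information concern empirical risk minimization (Pechyony and Vapnik, 2010; Sharoni and Sabato, 2023), knowledge transfer (Vapnik and Izmailov, 2015), and PAC-Bayesian bounds (Bokov et al., 2026). Zhang et al. (2026) relate WSVM solutions to local minimizers of the 0-1 loss SVM.

Our asymptotic analysis uses the comparison inequality of Gordon (1988) and its convex form (Thrampoulidis et al., 2015). Montanari et al. (2019) and Kammoun and Alouini (2020) applied these tools to the ordinary SVM. Here we need to control all reachable solutions at once. The ratio $n/d=2$ is the classical threshold of Wendel (1962) and Cover (1965), which explains why weights reach the Bayes rule above it.

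### 1.3 Organization

Section 2 fixes the notation. Section 3 characterizes the solution sets, Section 4 introduces SVM−, and Section 5 compares test errors. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The setting and notation

The sample consists of points $z_1,\dots,z_n$ of a Hilbert feature space, with labels $y_i\in\{-1,1\}$. Both labels are assumed to occur. A bar denotes an average over $i$, and $[t]_+=\max(t,0)$. For a pair $(w,b)$ and vectors $c,\xi\in\mathbb R^n$, let
$$f_i=\langle w,z_i\rangle+b,\qquad h_i=[1-y_if_i]_+,\qquad \rho(c,\xi)=\sum_i(c_i-\bar c)\xi_i .$$

A *classifier* is a pair $(u,b_0)$ with $\|u\|=1$. It predicts the sign of $\langle u,z\rangle+b_0$, and its margins are $g_i=y_i(\langle u,z_i\rangle+b_0)$. Every $(w,b)$ with $w\ne0$ equals $(u,b_0)/s$ for a unique classifier and $s=1/\|w\|$.

### 2.2 The SVM+ problem and its variants

Given privileged features $\tilde z_i$ in a Hilbert space, $C>0$ and $\gamma\ge0$, SVM+ minimizes
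$$\tfrac12\|w\|^2+\tfrac\gamma2\|\tilde w\|^2+C\sum_i\xi_i$$
over $(w,b,\tilde w,\tilde b)$, subject to
$$\xi_i=\langle\tilde w,\tilde z_i\rangle+\tilde b,\qquad y_if_i\ge1-\xi_i,\qquad \xi_i\ge0. \tag{2.1}$$

An *admissible variant* minimizes $\frac12\|w\|^2+\Omega(\tilde w)+\Lambda(\xi)$ subject to (2.1), where $\Omega$ and $\Lambda$ are real functions with
$$\Omega(t\tilde w)\le\Omega(\tilde w),\qquad \Lambda\big(t\xi+(1-t)\bar\xi\mathbf 1\big)\le\Lambda(\xi)\qquad(0\le t\le1). \tag{2.2}$$
This allows every convex $\Omega$ that is minimal at zero, as well as the usual non-convex sparsity penalties. It also allows every convex permutation-invariant $\Lambda$, because $\bar\xi\mathbf 1$ is the average of the permutations of $\xi$. SVM+ itself is admissible.

### 2.3 The WSVM problem

Given weights $c\in\mathbb R^n_+\setminus\{0\}$, the WSVM minimizes $\frac12\|w\|^2+\sum_ic_i\xi_i$ over $(w,b,\xi)$, subject to $y_if_i\ge1-\xi_i$ and $\xi_i\ge0$.

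We call $(w,b)$ a *WSVM solution* if it is part of a minimizer for some weights. It is an *SVM+ solution* if it is part of a minimizer for some privileged features, $C$ and $\gamma$. A classifier $(u,b_0)$ is a *WSVM classifier*, or an *SVM+ classifier*, if $(u,b_0)/s$ is a solution of that kind for some $s>0$.

## 3 The exact relation between SVM+ and WSVM

We first treat solutions, then classifiers, and then compare the result with the earlier criterion.

### 3.1 Which solutions can be reached?

**Definition 1.** Let
$$D=\Big\{\sum_ip_iy_iz_i:\ p\ge0,\ \sum_ip_i=1,\ \sum_ip_iy_i=0\Big\}.$$
For a classifier and $s>0$, let $D_s\subseteq D$ be obtained by requiring $p_i=0$ whenever $g_i>s$. The mean margin and its truncation are
$$M=\frac1n\sum_ig_i,\qquad M_s=\frac1n\sum_i\min(g_i,s).$$

Thus $2D$ is the Minkowski difference of the convex hulls of the two classes.

**Theorem 1.** *Let $(w,b)=(u,b_0)/s$. This pair is a WSVM solution iff $ru\in D_s$ for some $r>0$. Moreover, the following are equivalent.*

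*(a) It is an SVM+ solution.*

*(b) It is part of a local minimizer of some admissible variant, for some privileged features.*

*(c) $ru\in D_s$ for some $0<r\le M_s$.*

*Under (c), SVM+ attains the pair with*
$$\tilde z_i=h_i,\qquad C=\frac1{nrs},\qquad\gamma=\frac{M_s-r}{rs^2}. \tag{3.1}$$
*A constant pair $(0,b)$ is an SVM+ solution iff $0\in D$, $|b|\le1$ and $b\bar y\ge0$.*

The WSVM statement only rewrites the optimality conditions. The point of the theorem is that privileged features cut the ray $\{ru:r>0\}$ at the truncated mean margin, and that no admissible variant moves the cut further out.

### 3.2 Which classifiers can be reached?

Both $D_s$ and $M_s$ grow with $s$, so the scale can be eliminated.

**Theorem 2.** *A classifier $(u,b_0)$ is a WSVM classifier iff $ru\in D$ for some $r>0$. The weights can then be chosen so that the optimal $(w,b)$ is unique. It is an SVM+ classifier iff $ru\in D$ for some $0<r\le M$.*

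Put $m=\frac1n\sum_iy_iz_i$, so that $M=\langle u,m\rangle+b_0\bar y$. The SVM+ condition then asks for a nonzero $v\in D$ with direction $u$ such that
$$\|v\|^2\le\langle v,m\rangle+\|v\|\,b_0\bar y. \tag{3.2}$$

**Corollary 1.**

1. *If the convex hulls of the classes meet, a WSVM classifier is an SVM+ classifier iff $M>0$.*
2. *If $\bar y=0$, the SVM+ normals are the directions of the nonzero points of $D$ in the closed ball with diameter $[0,m]$, and every offset is allowed.*
3. *If $\bar y=0$ and the $z_i$ are orthonormal, the only SVM+ normal is $m/\|m\|$. The WSVM normals generate a cone of dimension $n-1$.*

### 3.3 An SVM+ solution missed by the earlier criterion

Lapin et al. require $\rho(c,h)\ge0$ for some $c$ in a family $\mathcal W$ of equivalent weights. Their definition of $\mathcal W$ (Section 3.2 of the arXiv version) keeps the sum of the dual variables $\alpha_i$ fixed. However, this sum can change when the weights do.

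Take their sample $(1,+1),(2,-1),(3,+1)$, but with $(w,b)=(-\frac12,\frac32)$. Then $h=(0,\frac32,1)$. For each $t\ge0$, this pair solves the WSVM with weights and dual variables
$$c(t)=\alpha(t)=(\tfrac12+t,\ \tfrac12+2t,\ t),\qquad\text{and}\qquad\rho(c(t),h)=\frac{8t-1}{12}.$$
Starting from $c(1/10)$, the printed family consists of the vectors $c(1/10)+(\nu,0,0)$ with $\nu\ge0$. All of them have $\rho<0$. Yet the pair solves SVM+ with $\tilde z_i=h_i$, $C=1$ and $\gamma=1/4$, as certified by $\alpha(1/2)$.

Their theorem is repaired by reading $\mathcal W$ as the set of all weights that yield the solution, which was clearly the intention. Our proofs do not rely on it.

## 4 A convex SVM−

Lapin et al. (Section 4.5) asked for a modification of SVM+ that yields the solutions with $\rho<0$. They observed that changing the sign of $\gamma$ gives an unbounded non-convex problem. Theorem 1 shows that no admissible variant can succeed either. We therefore use a regularizer that pushes $\tilde w$ away from zero.

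For $\tilde z_i\in\mathbb R^p$ and $C,\gamma>0$, define SVM− as the convex problem
$$\min\ \tfrac12\|w\|^2-\gamma\sum_{j=1}^p\log\tilde w_j+C\sum_i\xi_i\quad\text{subject to (2.1) and }\tilde w>0. \tag{4.1}$$
Call the features *non-degenerate* if no nonzero $\tilde w\ge0$ makes $\langle\tilde w,\tilde z_i\rangle$ constant in $i$.

**Theorem 3.** *For non-degenerate features, (4.1) has a minimizer, which is unique in $(w,\tilde w,\tilde b)$. A triple $(w,b,\xi)$ is optimal for (4.1) for some such features, $C$ and $\gamma$ iff it is optimal for a WSVM whose weights satisfy $\rho(c,\xi)<0$. In that case one can take*
$$\tilde z_i=\xi_i,\qquad C=\bar c,\qquad\gamma=-\rho(c,\xi).$$
*The WSVM solutions are exactly the union of the SVM+ and SVM− solutions.*

For example, the pair $(-2,3)$, which Lapin et al. showed to be out of reach on the sample above, solves SVM− with $\tilde z=(0,0,4)$, $C=4$ and $\gamma=8$. The union need not be disjoint: as Section 3.3 shows, one pair can have weights with either sign of $\rho$.

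## 5 How much accuracy is lost?

We now use the linear kernel and an i.i.d. sample of size $n$. Let $\mathrm{err}^W_n$ and $\mathrm{err}^+_n$ be the infima of the test error over all WSVM solutions and all SVM+ solutions. Weights, features and hyper-parameters may depend on both the sample and the distribution. A lower bound on $\mathrm{err}^+_n$ therefore applies to every teacher.

### 5.1 A distribution with outliers

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there is a distribution on $\mathbb R\times\{-1,1\}$ such that, with probability tending to one, $\mathrm{err}^W_n\le\varepsilon$ and $\mathrm{err}^+_n\ge(1-\varepsilon)/2$.*

This example relies on distant outliers. In high dimension, a gap appears without them.

### 5.2 Gaussian data

Let $X\sim N(0,I_d)$ and $\mathbb E[Y\mid X]=\phi(\langle\theta,X\rangle)$, where $\|\theta\|=1$. The link $\phi:\mathbb R\to[-1,1]$ is fixed, odd, nondecreasing and not identically zero. This covers noiseless labels, random flips, and the logistic and probit models. Put
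$$T=\langle\theta,X\rangle,\qquad a=YT,\qquad\mu=\mathbb Ea\in\big(0,\sqrt{2/\pi}\,\big].$$
Let $R(\kappa)$ be the test error of $(u,0)$ when $\langle u,\theta\rangle=\kappa$. On $[0,1]$ it decreases strictly from $1/2$ to the Bayes error.

The polytope $D$ has a three-dimensional limit shape, which we now define. Let $\zeta,\zeta'$ be standard normal, independent of each other and of $(Y,a)$. Let $\mathcal A$ be the set of square-integrable functions $\alpha\ge0$ of $(Y,a,\zeta,\zeta')$ with $\mathbb E\alpha=1$ and $\mathbb E\alpha Y=0$. Write $\sigma(\alpha)$ for the standard deviation. For $\tau>0$, set
$$k(\alpha)=\Big(\mathbb E\alpha a,\ \ \sqrt\tau-\mathbb E\alpha\zeta,\ \ \big[\sqrt\tau\,\sigma(\alpha)-\mathbb E\alpha\zeta'\big]_+\Big),$$
$$K=\{k(\alpha)+(0,0,t):\alpha\in\mathcal A,\ t\ge0\},\qquad B=\{k\in\mathbb R^3:\|k\|^2\le\mu k_1+\sqrt\tau\,k_2\}.$$
The set $K$ is convex, and $B$ is the limit of the ball in Corollary 1. Finally, let
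$$\kappa_W=\sup_{0\ne k\in K}\frac{k_1}{\|k\|},\qquad\kappa_+=\sup_{0\ne k\in K\cap B}\frac{k_1}{\|k\|}.$$

**Theorem 4.** *Let $n\to\infty$ and $d/n\to\tau\in(0,\infty)$. Then, in probability,*
$$\mathrm{err}^W_n\to R(\kappa_W),\qquad\mathrm{err}^+_n\to R(\kappa_+).$$

1. *If $\tau\le1/2$, then $\kappa_+=\kappa_W=1$.*
2. *If $\tau>1/2$, then $\kappa_+<\kappa_W=(1+\lambda^2)^{-1/2}$, where $\lambda>0$ is the unique positive solution of $\mathbb E[\lambda a+\zeta]_+^2=\tau$.*
3. *As $\tau\to\infty$, we have $\tau\kappa_+^2\to\mu^2$ and $\tau\kappa_W^2\to\mathbb E[a]_+^2$.*

So the best privileged features match the best weights exactly when there are asymptotically at least two examples per dimension. By Theorem 1, the same holds if all admissible variants are allowed as well.

To interpret part 3, note that the direction of $m$ uses no additional information and has limiting squared cosine $\mu^2/(\mu^2+\tau)$ with $\theta$. When data are scarce, no privileged features improve on it to first order. Weights improve the squared cosine by the factor $\mathbb E[a]_+^2/\mu^2$. This factor is $\pi/2$ for noiseless labels, and $\frac{\pi(1-\varepsilon)}{2(1-2\varepsilon)^2}$ when labels are flipped with probability $\varepsilon<1/2$.

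## 6 Conclusion

The difference between SVM+ and the weighted SVM is governed by the mean margin. The resulting restriction persists under all admissible changes to the objective, while a logarithmic barrier supplies the missing solutions. On Gaussian data, it costs accuracy precisely below two examples per dimension. These results describe what an ideal teacher can achieve. They do not address how to find good weights or features from limited data.

## Appendix A. The KKT conditions

WSVM, SVM+ and SVM− have differentiable convex objectives and finitely many affine constraints. Their Karush–Kuhn–Tucker (KKT) conditions are therefore necessary and sufficient. Besides feasibility, all three require $\alpha,\beta\ge0$ with
$$w=\sum_i\alpha_iy_iz_i,\quad\sum_i\alpha_iy_i=0,\quad\alpha_i(y_if_i-1+\xi_i)=0,\quad\beta_i\xi_i=0. \tag{A.1}$$
The WSVM also requires $\alpha+\beta=c$. For the other two problems we define $c=\alpha+\beta$. They require $\bar c=C$ and, respectively,
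$$\text{SVM+:}\ \ \sum_i(c_i-C)\tilde z_i=\gamma\tilde w,\qquad\quad\text{SVM−:}\ \ \sum_i(c_i-C)\tilde z_{ij}=-\gamma/\tilde w_j\ \ \text{for all }j. \tag{A.2}$$
Taking the inner product with $\tilde w$ gives $\rho(c,\xi)=\gamma\|\tilde w\|^2$ for SVM+, and $\rho(c,\xi)=-p\gamma$ for SVM−.

## Appendix B. Technical proofs

### B.1 Proof of Theorem 1

Call $\alpha\ge0$ a *multiplier* of $(w,b)$ if it satisfies the first two equations of (A.1) and vanishes wherever $y_if_i>1$. Every $\alpha$ in (A.1) is a multiplier. Conversely, a multiplier satisfies (A.1) with $\xi=h$ and $\beta=0$.

Write $A=\sum_i\alpha_i$. Then $\sum_i\alpha_ih_i=\sum_i\alpha_i(1-y_if_i)=A-\|w\|^2$, so
$$\rho(\alpha,h)=A(1-\bar h)-\|w\|^2. \tag{B.1}$$

Let $w=u/s$. Multipliers correspond to representations $p$ of points $ru\in D_s$ with $r>0$, through $\alpha=Ap$ and $A=1/(rs)$. Taking $c=\alpha$ proves the WSVM statement. Since $1-h_i=\min(g_i,s)/s$, equation (B.1) becomes
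$$\rho(\alpha,h)=\frac{M_s-r}{rs^2}. \tag{B.2}$$

**(c) implies (a).** Take the multiplier corresponding to $r$, the choices (3.1), and $\tilde w=1$, $\tilde b=0$, $\beta=0$. Then (A.1) holds, $\bar\alpha=C$, and (A.2) is (B.2).

**(a) implies (b).** SVM+ is admissible.

**(b) implies (c).** Let $(w,b,\tilde w,\tilde b)$ be a local minimizer with slacks $\xi$. For $t\in[0,1]$, the parameters $(t\tilde w,\ t\tilde b+(1-t)\bar\xi)$ give the nonnegative slacks $\bar\xi+t(\xi_i-\bar\xi)$. By (2.2), they do not increase $\Omega+\Lambda$. Hence $(w,b,1)$ is a local minimizer of
$$\min_{w',b',t}\ \tfrac12\|w'\|^2\quad\text{subject to}\quad y_i(\langle w',z_i\rangle+b')\ge1-\bar\xi-t(\xi_i-\bar\xi),\quad0\le t\le1.$$
The KKT conditions of this problem give $\alpha\ge0$ satisfying the first three equations of (A.1). Stationarity in $t$ at $t=1$ gives $\sum_i\alpha_i(\xi_i-\bar\xi)\ge0$.

Thus $\alpha$ is a multiplier, and $h_i=\xi_i$ on its support. Feasibility gives $\bar h\le\bar\xi$. Therefore
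$$\rho(\alpha,h)=\sum_i\alpha_i(h_i-\bar h)\ge\sum_i\alpha_i(\xi_i-\bar\xi)\ge0,$$
and (B.2) yields $r\le M_s$.

**Constant pairs.** If $w=0$, then $\bar h>0$, because both labels occur. At an SVM+ optimum,
$$0\le\rho(\alpha+\beta,\xi)=A-nC\bar\xi\le A-nC\bar h,\qquad A\le nC.$$
Hence $A>0$ and $\bar h\le1$. Conversely, a nonzero multiplier with $\bar h\le1$ has $\rho(\alpha,h)\ge0$ by (B.1). It certifies optimality for $\tilde z_i=h_i$, $C=\bar\alpha$ and $\gamma=\rho(\alpha,h)$.

A nonzero multiplier must be supported on both classes. So one exists iff $|b|\le1$ and $0\in D$, and in that case $\bar h=1-b\bar y$. ∎

### B.2 Proof of Theorem 2 and Corollary 1

We have $D_s\subseteq D$ and $M_s\le M$, with equality for large $s$. Both characterizations therefore follow from Theorem 1.

For uniqueness, let $p$ represent $ru\in D$. Since $\sum_ip_ig_i=r>0$, the number $s=\max\{g_i:p_i>0\}$ is positive. Let it be attained at $j$ with $p_j>0$. Take $\alpha=p/(rs)$, let $\beta$ be the $j$th unit vector, and set $c=\alpha+\beta$. These dual variables certify $(u,b_0)/s$. Every primal optimum satisfies (A.1) with them. This fixes $w$ and forces $y_jf_j=1$, which fixes $b$.

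In part 1 of the corollary, $0\in D$. By convexity, $r$ can be decreased to any smaller positive value, so only $M>0$ is needed. Part 2 is (3.2) with $\bar y=0$.

In part 3, a point $v=\sum_ip_iy_iz_i$ of $D$ satisfies $\|v\|^2=\sum_ip_i^2\ge1/n=\langle v,m\rangle$. Equality holds only for uniform $p$, that is, for $v=m$. The cone over $D$ is isometric to $\{\alpha\ge0:\sum_i\alpha_iy_i=0\}$, which has dimension $n-1$. ∎

### B.3 Proof of Theorem 3

By non-degeneracy, homogeneity and compactness, there is $\varepsilon>0$ such that every feasible point satisfies
$$\sum_i\xi_i\ge\sum_i\Big(\langle\tilde w,\tilde z_i\rangle-\min_l\langle\tilde w,\tilde z_l\rangle\Big)\ge\varepsilon\sum_j\tilde w_j.$$
The objective is therefore at least
$$\tfrac12\|w\|^2+\tfrac C2\sum_i\xi_i+\sum_j\big(\tfrac{C\varepsilon}2\tilde w_j-\gamma\log\tilde w_j\big).$$
On a sublevel set, $w$ and $\xi$ are bounded, and $\tilde w$ stays in a compact subset of the open orthant. Then $\tilde b$ is bounded. So is $b$, because both labels occur. The problem is feasible and $w$ may be restricted to the span of the $z_i$, so a minimizer exists. Strict convexity fixes $(w,\tilde w)$, and the optimal value then fixes $\tilde b$.

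By Appendix A, a minimizer solves the WSVM with $c=\alpha+\beta$, and $\rho(c,\xi)=-p\gamma<0$. The same choice of $c$ shows that SVM+ solutions are WSVM solutions.

Conversely, let $(w,b,\xi)$ be WSVM-optimal for weights $c$. Keep its dual variables, and set $\tilde z_i=\xi_i$, $\tilde w=1$, $\tilde b=0$, $C=\bar c$ and $\gamma=|\rho(c,\xi)|$. If $\rho(c,\xi)<0$, then $\xi$ is not constant, so the feature is non-degenerate, and the SVM− conditions hold. Otherwise the SVM+ conditions hold. ∎

### B.4 Proof of Proposition 1

Let $Y$ be uniform. Independently, let $X=Y$ with probability $1-\varepsilon$ and $X=-3Y/\varepsilon$ otherwise. Once the examples $(1,+1)$ and $(-1,-1)$ have occurred, $1\in D$. Then $(1,0)$ is a WSVM classifier, and its error is $\varepsilon$.

A rule that is correct on both of these examples is non-constant and has $u=1$ and $|b_0|\le1$. Its mean margin is at most $m+1$, which tends to $-1-\varepsilon$. By Theorem 2, it is not an SVM+ classifier once $m+1<0$. Every other rule has error at least $(1-\varepsilon)/2$. ∎

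### B.5 The limit shape of $D$

We write "w.h.p." for "with probability tending to one". We use the following special case of the convex Gaussian min-max theorem, in which the maximizing variable ranges over the unit ball (Thrampoulidis et al., 2015; see inequalities (16) and (21) of arXiv:1408.4837).

**Gaussian comparison.** *Let $G\in\mathbb R^{n\times p}$, $\zeta'\in\mathbb R^n$ and $\eta\in\mathbb R^p$ have independent standard normal entries. For compact $\mathcal X\subset\mathbb R^n$, put*
$$\Phi=\min_{x\in\mathcal X}\|G^\top x\|,\qquad\Psi=\min_{x\in\mathcal X}\big[\|x\|\|\eta\|-\langle\zeta',x\rangle\big]_+.$$
*Then $\mathbb P(\Phi<t)\le2\mathbb P(\Psi\le t)$ for all $t$. If $\mathcal X$ is convex, then also $\mathbb P(\Phi>t)\le2\mathbb P(\Psi\ge t)$.*

Minima over the empty set are $+\infty$.

**Coordinates.** Since $\phi$ is odd, $Y$ is uniform and independent of $a$. Write $y_iz_i=a_i\theta+q_i$. The $q_i$ are independent standard Gaussian vectors in $\theta^\perp$, independent of all $(y_i,a_i)$.

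Let $\mathbb E_n$, $\|\cdot\|_n$ and $\sigma_n$ denote the mean, $L^2$ norm and standard deviation over a uniform index $i$. Then $D=\{v(\alpha):\alpha\in\mathcal A_n\}$, where
$$v(\alpha)=\mathbb E_n[\alpha yz],\qquad\mathcal A_n=\{\alpha\in\mathbb R_+^n:\mathbb E_n\alpha=1,\ \mathbb E_n\alpha y=0\}.$$

Let $e=\bar q/\|\bar q\|$, let $P$ be the projection onto $\{\theta,e\}^\perp$, and put $\Pi(v)=(\langle v,\theta\rangle,\langle v,e\rangle,\|Pv\|)$. Then
$$\|\Pi(v)\|=\|v\|,\qquad\langle v,m\rangle=\langle\Pi(v),\Pi(m)\rangle,\qquad\Pi(m)=(\bar a,\|\bar q\|,0)\to(\mu,\sqrt\tau,0) \tag{B.3}$$
in probability.

The centered vectors $q_i-\bar q$ are jointly independent of $\bar q$ and rotation invariant in $\theta^\perp$. In an orthonormal basis starting with $e$, we may therefore represent them as $(\bar\zeta-\zeta_i,\ G_i-\bar G)$. Here the $\zeta_i$ and the rows $G_i$ of $G\in\mathbb R^{n\times(d-2)}$ are standard Gaussian, independent of each other and of $(y,a,\bar q)$. This gives
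$$\Pi(v(\alpha))=\Big(\mathbb E_n\alpha a,\ \ \|\bar q\|-\mathbb E_n(\alpha-1)\zeta,\ \ \|G^\top(\alpha-\mathbf 1)\|/n\Big).$$
Let $k^{(n)}(\alpha)$ be this vector with its third coordinate replaced by the comparison quantity
$$\big[\sigma_n(\alpha)\|\eta\|/\sqrt n-\mathbb E_n(\alpha-1)\zeta'\big]_+.$$

Write $k'\preceq_\varepsilon k$ if $|k'_j-k_j|\le\varepsilon$ for $j=1,2$ and $k'_3\le k_3+\varepsilon$. If this holds with $k'\in K$, then $\operatorname{dist}(k,K)\le2\varepsilon$, because $K$ is closed under increasing the third coordinate.

**Lemma 1.** *For each $L$ there are random $\varepsilon_n\to0$ in probability such that the following hold w.h.p. Each $\alpha\in\mathcal A$ with $\|\alpha\|_{L^2}\le L$ has an $\alpha'\in\mathcal A_n$ with $k^{(n)}(\alpha')\preceq_{\varepsilon_n}k(\alpha)$. Each $\alpha\in\mathcal A_n$ with $\|\alpha\|_n\le L$ has an $\alpha'\in\mathcal A$ with $k(\alpha')\preceq_{\varepsilon_n}k^{(n)}(\alpha)$.*

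*Proof.* The empirical law of $V_i=(y_i,a_i,\zeta_i,\zeta_i')$ converges to the law of $V=(Y,a,\zeta,\zeta')$ weakly and in second moment. Hence it converges in the quadratic Wasserstein distance (Villani, 2009, Theorem 6.9). Given the sample, we can thus couple a uniform index $I$ with $V$ so that $\delta_n^2=\mathbb E\|V_I-V\|^2$ tends to zero in probability.

Given $\alpha\in\mathcal A$, put $\alpha''_i=\mathbb E[\alpha(V)\mid I=i]$. This vector is nonnegative, has mean one, and has variance at most that of $\alpha$. By Cauchy–Schwarz, its moments against the four coordinates differ from those of $\alpha$ by at most $L\delta_n$.

In particular, $t=\mathbb E_n\alpha''y$ satisfies $|t|\le L\delta_n$, which is less than one w.h.p. The vector $\alpha'_i=\alpha''_i/(1+ty_i)$ gives each class mass $1/2$, so it belongs to $\mathcal A_n$. Also $\|\alpha'-\alpha''\|_n\le L|t|/(1-|t|)$.

The first claim follows, since $\|\bar q\|$ and $\|\eta\|/\sqrt n$ tend to $\sqrt\tau$, while $\mathbb E_n\zeta$ and $\mathbb E_n\zeta'$ tend to zero. For the second, use $\alpha''=\mathbb E[\alpha_I\mid V]$ and the same normalization. ∎

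**Lemma 2.** *Fix $\varepsilon>0$.*

*(a) For each $k\in K$, w.h.p. some $v\in D$ satisfies $\Pi(v)\preceq_\varepsilon k$.*

*(b) For each $L$, w.h.p. all $\alpha\in\mathcal A_n$ with $\|\alpha\|_n\le L$ satisfy $\operatorname{dist}(\Pi(v(\alpha)),K)\le\varepsilon$.*

*Proof.* We apply Gaussian comparison conditionally on $(y,a,\zeta,\bar q)$, and then take expectations. The first two coordinates of $\Pi(v(\alpha))$ are affine in $\alpha$ and do not involve $G$.

(a) Let $\mathcal X$ consist of the vectors $(\alpha-\mathbf 1)/n$, $\alpha\in\mathcal A_n$, for which these two coordinates are within $\varepsilon$ of $k_1$ and $k_2$. This set is compact and convex. Lemma 1 gives $\Psi<k_3+\varepsilon$ w.h.p. Hence $\Phi\le k_3+\varepsilon$ w.h.p.

(b) The Gaussian data matrix has operator norm at most $(2+\sqrt\tau)\sqrt n$ w.h.p. The points in question then lie in the ball of radius $L(2+\sqrt\tau)$. Cover this ball by finitely many closed cubes of diameter at most $\varepsilon/2$. It suffices to show that each cube $Q=Q'\times[r',r]$ with $\operatorname{dist}(Q,K)\ge\varepsilon/2$ is missed w.h.p.

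Let $\mathcal X$ consist of the vectors $(\alpha-\mathbf 1)/n$ with $\alpha\in\mathcal A_n$, $\|\alpha\|_n\le L$, and the first two coordinates of $\Pi(v(\alpha))$ in $Q'$. If $\Psi\le r+\varepsilon/8$, then $k^{(n)}(\alpha)\preceq_{\varepsilon/8}k$ for one such $\alpha$ and some $k\in Q$. Lemma 1 then gives $\operatorname{dist}(Q,K)\le\varepsilon/4+2\varepsilon_n$, which fails w.h.p. By comparison, $\Phi\ge r+\varepsilon/8$ w.h.p., so $Q$ is missed. ∎

### B.6 Proof of Theorem 4

Put $\mu_0=\sqrt{2/\pi}$. Steps 1–4 study $K$, and Steps 5–7 prove convergence.

**Step 1: a bound on $K$.** Let $k\in K$ arise from $\alpha$. Put $\sigma=\sigma(\alpha)$, $N=\|\alpha\|_{L^2}=\sqrt{1+\sigma^2}$ and $Z=(\zeta+\sigma\zeta')/N$. Then $Z$ is standard normal and independent of $(Y,a)$. By Cauchy–Schwarz and the definition of $K$,
$$\sqrt{k_2^2+k_3^2}\ \ge\ \frac{k_2+\sigma k_3}N\ \ge\ \Delta:=\sqrt\tau N-\mathbb E\alpha Z. \tag{B.4}$$

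There is a matching construction. Let $F(a,Z)\ge0$ have mean one and finite variance when $Z$ is an independent standard normal. Compute $\sigma$ and $N$ from $F$, realize $Z$ as $(\zeta+\sigma\zeta')/N$, and put $\alpha=F(a,Z)$. Then $\alpha\in\mathcal A$. The variables $\zeta-Z/N$ and $\zeta'-\sigma Z/N$ are centered and independent of $(a,Z)$. So, provided $\Delta\ge0$,
$$k(\alpha)=(\mathbb E\alpha a,\ \Delta/N,\ \sigma\Delta/N), \tag{B.5}$$
and (B.4) holds with equality.

The choice $\alpha=1$ gives $(\mu,\sqrt\tau,0)\in K\cap B$. Hence $\kappa_+\ge\mu/\sqrt{\mu^2+\tau}>0$.

**Step 2: part 1.** Let $\tau\le1/2$, and take $F=1-t+t[Z]_+/\mathbb E[Z]_+$ with $t\in[0,1]$. At $t=0$ we have $\Delta=\sqrt\tau>0$. At $t=1$ we have $\Delta=N(\sqrt\tau-\sqrt{1/2})\le0$. So $\Delta=0$ for some $t$, and (B.5) gives $(\mu,0,0)\in K\cap B$.

**Step 3: part 2.** Let $\tau>1/2$. The function $H(\lambda)=\mathbb E[\lambda a+Z]_+^2$ is convex, with $H(0)=1/2$ and $H'(0)=\mu\mu_0>0$. So $H(\lambda)=\tau$ has a unique positive solution. Put $W=\lambda a+Z$, $W_+=[W]_+$ and $\omega=\sqrt{1+\lambda^2}$.

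The pair $(a,W)$ has the law of $(YT,\ Y(\lambda T+Z))$. Hence $\mathbb E|W|=\mu_0\omega$, and
$$\mathbb E\,a|W|=\mathbb E[T\phi(T)\psi(T)],\qquad\text{where }\psi(t)=\mathbb E|\lambda t+Z|.$$
Both $t\phi(t)$ and $\psi(t)$ are nondecreasing functions of $|t|$. Chebyshev's association inequality therefore gives $\mathbb E\,a|W|\ge\mu\mu_0\omega$. Since $\mathbb EW=\lambda\mu$ and $\mathbb EaW=\lambda$,
$$2\,\mathbb EW_+=\mu_0\omega+\lambda\mu,\qquad2\,\mathbb EaW_+\ge\lambda+\mu\mu_0\omega>0. \tag{B.6}$$

For any $k\in K$, with $\alpha$ and $Z$ as in Step 1,
$$\Delta-\lambda k_1=\sqrt\tau N-\mathbb E\alpha W\ \ge\ \|W_+\|_{L^2}\|\alpha\|_{L^2}-\mathbb E\alpha W_+\ \ge\ 0. \tag{B.7}$$
Together with (B.4), this gives $\kappa_W\le1/\omega$. The choice $F=W_+/\mathbb EW_+$ has $\Delta=\lambda k_1>0$ and attains the bound by (B.5). Thus $\kappa_W=1/\omega$.

Next, $\mathbb E\alpha Z\le N\|[Z]_+\|_{L^2}=N/\sqrt2$, so (B.4) gives
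$$\|k\|\ge\big(\sqrt\tau-\sqrt{1/2}\big)N. \tag{B.8}$$
Hence $K$ stays away from zero, and a convergent sequence in $K$ arises from an $L^2$-bounded sequence in $\mathcal A$. Passing to a weakly convergent subsequence, and using weak lower semicontinuity of $\sigma$, shows that $K$ is closed. So $\kappa_+$ is attained at some $k\in K\cap B$.

Suppose that $\kappa_+=\kappa_W$. Then (B.4) and (B.7) are equalities at this $k$. Equality in (B.7) forces $\alpha=W_+/\mathbb EW_+$, so
$$k_1=\frac{\mathbb EaW_+}{\mathbb EW_+},\qquad N=\frac{\sqrt\tau}{\mathbb EW_+}.$$
Equality in (B.4) gives $k_2=\lambda k_1/N$, and $\|k\|=\omega k_1$. The condition $k\in B$ now reads
$$\omega^2\,\mathbb EaW_+-\mathbb EW_+\,(\mu+\lambda\,\mathbb EW_+)\le0.$$
By (B.6), four times the left side is at least
$$\begin{aligned}
&2\omega^2(\lambda+\mu\mu_0\omega)-(\mu_0\omega+\lambda\mu)\big((2+\lambda^2)\mu+\lambda\mu_0\omega\big)\\
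&\qquad=\lambda\big(2\omega^2-\mu_0^2\omega^2-(2+\lambda^2)\mu^2\big)\ \ge\ \lambda\omega^2\Big(2-\frac6\pi\Big)\ >\ 0.
\end{aligned}$$
Here we used $\mu\le\mu_0$, $2+\lambda^2\le2\omega^2$ and $\pi>3$. This contradiction proves $\kappa_+<\kappa_W$.

**Step 4: part 3.** As $\tau\to\infty$, also $\lambda\to\infty$, and $\tau\kappa_W^2=H(\lambda)/(1+\lambda^2)\to\mathbb E[a]_+^2$.

Let $\tau>1$, and let $k\in K\cap B$ have $k_1\ge\mu$. Both $|\mathbb E\alpha\zeta|$ and $|\mathbb E\alpha\zeta'|$ are at most $\sigma$. Therefore
$$(\sqrt\tau-1)^2\sigma^2\le k_3^2\le k_2(\sqrt\tau-k_2)\le\sqrt\tau\,\sigma.$$
Since $a$ has variance at most one, $k_1\le\mu+\sigma\le\mu+\sqrt\tau/(\sqrt\tau-1)^2$. The resulting bound on $k_1$ is trivial when $k_1<\mu$. With (B.8) and $N\ge1$, we get $\limsup\tau\kappa_+^2\le\mu^2$. Step 1 gives the matching lower bound.

**Step 5: test errors.** Let $\kappa=\langle u,\theta\rangle$ and $U=\langle u,X\rangle$. The function
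$$\chi(t)=\mathbb E[Y\mid U=t]=\mathbb E\,\phi\big(\kappa t+\sqrt{1-\kappa^2}\,Z\big)$$
is odd and bounded by one. For $t>0$, it is nonnegative if $\kappa\ge0$ and nonpositive if $\kappa\le0$. The error of $(u,b_0)$ equals $\frac12-\mathbb E[\chi(U)\mathbf 1\{U>|b_0|\}]$. It is therefore at least
$$\max\big\{R([\kappa]_+),\ \tfrac12-\mathbb P(U>|b_0|)\big\}. \tag{B.9}$$
Constant rules have error $1/2$. Conditioning on $T$ instead gives, for $\kappa\in[0,1]$,
$$R(\kappa)=\tfrac12-\tfrac12\,\mathbb E\big[\phi(|T|)\,\mathbf 1\{\sqrt{1-\kappa^2}\,|Z|<\kappa|T|\}\big].$$
So $R$ is continuous and strictly decreasing.

**Step 6: upper bounds on the errors.** Apply Lemma 2(a) to a point of $K$ attaining $\kappa_W$, with $\varepsilon$ arbitrarily small. By Theorem 2, the resulting $(v/\|v\|,0)$ is a WSVM classifier. Hence $\mathrm{err}^W_n\le R(\kappa_W)+o_P(1)$.

For SVM+, the choice $\alpha=1+t\operatorname{sign}\zeta$ gives $k(\alpha)=(\mu,\ \sqrt\tau-t\mu_0,\ t\sqrt\tau)$. At this point,
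$$\|k\|^2-\mu k_1-\sqrt\tau k_2=-t\mu_0\sqrt\tau+t^2(\mu_0^2+\tau),$$
which is negative for small $t>0$. So $K$ meets the interior of $B$. By convexity, $\kappa_+$ is approached by points of $K$ in that interior.

For such a point and small $\varepsilon$, Lemma 2(a) and (B.3) give w.h.p. a vector $v\in D$ with $\|v\|^2<\langle v,m\rangle$. Its cosine with $\theta$ is at least $k_1/\|k\|-O(\varepsilon)$. By (3.2), $(v/\|v\|,0)$ is an SVM+ classifier. Hence $\mathrm{err}^+_n\le R(\kappa_+)+o_P(1)$.

**Step 7: lower bounds on the errors.** For $\tau\le1/2$, the lower bound $R(1)$ follows from (B.9). Let $\tau>1/2$, and put $\delta=(\sqrt\tau-\sqrt{1/2})/2$.

Apply Gaussian comparison to the matrix with rows $q_i$ and to $\mathcal X=\{x\ge0:\|x\|=1\}$. Here $\Psi\ge\|\eta\|-\|[\zeta']_+\|=(2\delta+o_P(1))\sqrt n$. So w.h.p.
$$\|v(\alpha)\|\ge\delta\|\alpha\|_n\qquad\text{for all }\alpha\in\mathcal A_n. \tag{B.10}$$

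For every $J>0$ we have $\mathbb E_n\alpha a\le J+\|\alpha\|_n\|[a-J]_+\|_n$. On the event (B.10), every $v\in D$ thus satisfies
$$\frac{\langle v,\theta\rangle}{\|v\|}\le\frac J{\|v\|}+\frac{\|[a-J]_+\|_n}\delta.$$
Fix $J$ with $\|[a-J]_+\|_{L^2}<\delta\kappa_+/2$, and put $L=2J/\kappa_+$. Then w.h.p. all $v\in D$ with $\|v\|>L$ have cosine at most $\kappa_+\le\kappa_W$ with $\theta$.

For the remaining $v$, (B.10) gives $\|\alpha\|_n\le L/\delta$. By Lemma 2(b), $\Pi(v)$ is within $o_P(1)$ of $K$, uniformly in $v$. Since $K$ stays away from zero, these cosines are at most $\kappa_W+o_P(1)$. Theorem 2 and (B.9) give $\mathrm{err}^W_n\ge R(\kappa_W)-o_P(1)$.

Finally, consider any SVM+ classifier, with $v$ as in (3.2). If $|b_0|>n^{1/4}$, its error is at least $1/2-o(1)$ by (B.9). The case $\|v\|>L$ was handled above. In the remaining case,
$$\|v\|\,|b_0\bar y|\le Ln^{1/4}|\bar y|=o_P(1).$$
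For each fixed $\varepsilon>0$, equations (3.2) and (B.3) then place all such $\Pi(v)$, w.h.p., in
$$\big\{k:\ \|k\|\le L,\ \ \operatorname{dist}(k,K)\le\varepsilon,\ \ \|k\|^2\le\mu k_1+\sqrt\tau k_2+\varepsilon\big\}.$$
As $\varepsilon\downarrow0$, these compact sets decrease to a subset of $K\cap B$, which does not contain zero. The cosines are therefore at most $\kappa_++o_P(1)$. By (B.9), $\mathrm{err}^+_n\ge R(\kappa_+)-o_P(1)$. ∎
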